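\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fA}{\mathfrak{A}}

\title{On Recovering a Network of Mutual Trust\\by Probing a Single Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the random actions model of opinion dynamics with a drifting agent. Suppose that this agent has a single follower, and that it records only its own actions and those of the follower. We show that the resulting input--output law determines the number of agents, the step size and every trust weight, up to a relabeling. This holds within the class of connected networks in which trust between ordinary agents is mutual, possibly with unequal weights, and in which the step size avoids a countable set that depends on the network. The weights need not be generic: if they are rational, every transcendental step size is allowed. When the drift is slow enough, for instance of order \(1/\log n\), one run reveals the network almost surely, although the agents herd in probability. When the drift probabilities are summable, one run does not suffice. Finally, we show that recovery fails for the DeGroot model and for agents without memory.
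\end{abstract}

\section{Introduction}
In the DeGroot model \cite{degroot}, agents repeatedly average the opinions of those whom they trust. Leshem and Scaglione \cite{leshem} proposed a variant in which opinions are private and only random actions are seen. At time \(n\), agent \(k\) takes an action \(A_k[n]\sim\mathrm{Bernoulli}(X_k[n])\), and
\begin{equation}\label{eq:RA}
X[n+1]=(1-\alpha)X[n]+\alpha TA[n],
\end{equation}
where \(T\) is a stochastic trust matrix and \(\alpha\in(0,1)\) is a step size. This is the Random Actions (RA) model. Abrahamsson, Danev and Larsson \cite{adl} added to it a stubborn agent, who always plays \(0\), or a drifting agent, who plays \(1\) with a probability that tends to zero. They proved that the network herds to \(0\) in probability, and that it is enough for one ordinary agent to trust the special agent. Almost sure herding with a stubborn agent was established in \cite{adl2}.

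The assumption that \cite{adl} weakens, namely that every ordinary agent trusts a stubborn one, comes from Wai, Scaglione and Leshem \cite{wai}. Their purpose was not consensus but inference. They use stubborn agents as a radar, and recover relative trust weights from the steady-state opinions of all agents. It is therefore natural to ask what remains of the radar in the setting of \cite{adl}. \emph{If a drifting agent has only one follower, and sees nothing but the actions of that follower, how much can it learn about the network?}

Work on learning networks from binary dynamics usually assumes that all nodes are observed; see \cite{katselis} for Bernoulli autoregressive processes and \cite{du} for the voter model. For linear consensus dynamics, hidden agents make the reconstruction ambiguous unless further structure is assumed \cite{tyloo}. The work closest to ours is that of Benjamini, Helman Tov and Zhukovskii \cite{bhz}, who watch one vertex of a noisy voter model. They show that such observations distinguish asymptotically almost all pairs of graphs, conjecture that stars are the only exception, and ask what local observations reveal in other interacting systems.

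\section{Contributions}
We prove that the drifting agent can learn the whole network, provided that trust is mutual and the step size is not one of countably many exceptional values (Proposition~\ref{prop:main}). Neither the size nor the topology of the network is known in advance, and the weights may have any symmetries. The result also covers some directed networks, and a drifting agent with several followers who sees only how many of them act. Proposition~\ref{prop:run} gives conditions on the drift under which one run does, or does not, suffice.

Table~\ref{tab} compares this with earlier work. Unlike \cite{bhz}, we identify every network of a class, together with its weights. We use a different model and a known input, however, so the conjecture in \cite{bhz} is not settled here.

\begin{table}[t]
\caption{Observations and conclusions in related work.}\label{tab}
\centering
\begin{tabular}{c|p{1.5cm}|p{1.9cm}|p{2.6cm}}
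 & Model & Observed & Conclusion\\ \hline
\cite{wai} & DeGroot & all opinions & relative trust, given enough stubborn agents\\ \hline
\cite{bhz} & noisy voter & one vertex & almost all pairs of graphs distinguished\\ \hline
Here & RA & the input and one follower & all reciprocal, regular models identified
\end{tabular}
\end{table}

The proof removes the agents from the dynamics one layer at a time. Working inwards from a boundary is familiar from inverse problems for resistor networks \cite{curtis} and spin networks \cite{burgarth}, and we represent observations by operators as in \cite{jaeger}. What is specific to the RA model is that the probability of an action is affine in the opinion. By extrapolating to very large opinions, we can pass from observing that a layer is silent to forcing it to be silent.

\section{Models and Definitions}
We write \(\one\) for the all-ones vector, \(\one_b\) for the indicator vector of a set \(b\), and \(e_k=\one_{\{k\}}\).

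\subsection{The RA Model with a Drifting Agent}
Agent \(1\) is drifting, and \(\cO=\{2,\dots,K\}\) is the set of the \(M=K-1\) ordinary agents. Agent \(i\) trusts agent \(j\) if \(t_{ij}>0\). As in \cite{adl},
\[
T=\begin{bmatrix}1&0\\ r&Q\end{bmatrix},
\]
where \(r\neq0\) and \(Q\) is irreducible. The spectral radius of \(Q\) is then less than one \cite[Lemma 1]{adl}. Put
\[
\gamma=1-\alpha,\qquad W=\alpha Q.
\]
The opinions \(Y[n]\in[0,1]^M\) and actions \(B[n]\) of the ordinary agents satisfy
\begin{equation}\label{eq:model}
Y[n+1]=\gamma Y[n]+WB[n]+\alpha rA_1[n].
\end{equation}
The inputs \(A_1[n]\sim\mathrm{Bernoulli}(f[n])\) are independent, and \(f[n]\to0\). Given the input sequence and the past, the \(B_k[n]\) are independent \(\mathrm{Bernoulli}(Y_k[n])\) variables.

A \emph{model} is a pair \((\alpha,T)\). Two models are \emph{isomorphic} if they have the same \(K\) and \(\alpha\), and \(Q'=\Pi Q\Pi^T\) for a permutation matrix \(\Pi\). In that case \(r'=\Pi r\), because \(r=\one-Q\one\).

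\subsection{Layers and Reciprocity}
We use the layers from the proof of \cite[Proposition 2]{adl}. The set of \emph{followers} is \(V_0=\{k\in\cO:r_k>0\}\). The layer \(V_{d+1}\) consists of the ordinary agents outside \(V_0\cup\dots\cup V_d\) who trust some member of \(V_d\). By irreducibility, the nonempty layers \(V_0,\dots,V_D\) partition \(\cO\). Let \(H_d=V_d\cup V_{d+1}\cup\cdots\), so that \(H_0=\cO\) and \(H_{D+1}=\emptyset\).

A model is \emph{reciprocal} if, for every \(d\geq0\), the agents of \(H_{d+1}\) that are trusted by some member of \(V_d\) are exactly the agents of \(V_{d+1}\). This holds whenever trust is \emph{mutual}, meaning that \(t_{ij}>0\) if and only if \(t_{ji}>0\), for all \(i,j\in\cO\). It places no condition on the sizes of the positive weights.

\subsection{The Response}
The drifting agent records its own action \(A_1[n]\) and
\[
N[n]=\sum_{k\in V_0}B_k[n].
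\]
If there is one follower, \(N[n]\) is the action of that follower. For \(a\in\{0,1\}^m\), let \(p(\nu\mid a)\) be the probability that \((N[0],\dots,N[m-1])=\nu\) when \(Y[0]=0\) and the first \(m\) inputs are \(a\). We call the family of these numbers, over all \(m\), \(a\) and \(\nu\), the \emph{response} of the model. It does not depend on \(f\).

\subsection{Transition Operators and Regular Models}
Let \(\cP\) be the space of real polynomials in \(x=(x_k)_{k\in\cO}\), and \(\cP_n\) the subspace of those of degree at most \(n\). We identify a polynomial with the operator of multiplication by it. Translations and scalings are denoted by
\[
(\tau_vg)(x)=g(x+v),\qquad (S_tg)(x)=g(tx).
\]
For \(b\subseteq H\subseteq\cO\), let
\[
\beta_b^H(x)=\prod_{k\in b}x_k\prod_{k\in H\setminus b}(1-x_k),
\]
and define
\begin{equation}\label{eq:F}
(F_dg)(x)=\sum_{b\subseteq H_d}\beta_b^{H_d}(x)\,g(\gamma x+W\one_b).
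\end{equation}
Thus \(F_d\) describes one step of \eqref{eq:model} in which all agents outside \(H_d\) are forced to play \(0\). In particular \(F_d=S_\gamma\) for \(d>D\).

A model is \emph{regular} if \(F_0,\dots,F_D\) are invertible on \(\cP\). The following lemma shows that this is a mild condition. All lemmas are proved in the appendix.

\begin{lemma}\label{lem:regular}
Each \(F_d\) maps \(\cP_n\) into itself. If \(\alpha\) is transcendental over the field generated by the entries of \(Q\), then the model is regular. Hence, for each \(T\), all but countably many \(\alpha\) give a regular model.
\end{lemma}

\section{Results}
Our main result says that the response determines the model.

\begin{proposition}\label{prop:main}
Two reciprocal, regular models with the same response are isomorphic.
\end{proposition}

We need some preparation. Consider two models with the same response, and mark the objects of the second with a prime. Let \(G_j\) be defined like \(F_0\), but with the sum in \eqref{eq:F} restricted to the sets \(b\) with \(|b\cap V_0|=j\). By the Markov property,
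\begin{equation}\label{eq:response}
p(\nu\mid a)=\big(G_{\nu_0}\tau_{\alpha r}^{a_0}\cdots G_{\nu_{m-1}}\tau_{\alpha r}^{a_{m-1}}1\big)(0).
\end{equation}

We work with pairs \((U,U')\) of linear operators on \(\cP\) and \(\cP'\), added and multiplied componentwise. Let \(\fA_0\) be the unital algebra generated by the pairs
\[
(G_j,G_j'),\qquad (G_j\tau_{\alpha r},G_j'\tau_{\alpha'r'}),\qquad j\geq0.
\]
Let \(\fA\) consist of the pairs which, for every \(n\), coincide on \(\cP_n\times\cP_n'\) with some element of \(\fA_0\). One may think of \(\fA\) as the set of experiments whose outcomes can be computed from the response.

\begin{lemma}\label{lem:closure}
The set \(\fA\) is an algebra with the following properties.
\begin{enumerate}
\item[(a)] If \((U,U')\in\fA\), then \((U1)(0)=(U'1)(0)\).
\item[(b)] If \((U,U')\in\fA\), and both operators are invertible and do not increase degrees, then \((U^{-1},U'^{-1})\in\fA\).
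\item[(c)] If \((\tau_v,\tau_{v'})\in\fA\), then \((\tau_{sv},\tau_{sv'})\in\fA\) for all real \(s\).
\item[(d)] If \(\sum_{i=0}^m s^i(U_i,U_i')\in\fA\) for all real \(s\), then every \((U_i,U_i')\) is in \(\fA\).
\item[(e)] If \((S_\gamma,S_\gamma)\in\fA\), then \((S_t,S_t)\in\fA\) for all real \(t\).
\end{enumerate}
\end{lemma}

The next lemma concerns an observer who sees all opinions without their labels, and who can rescale and shift them between steps.

\begin{lemma}\label{lem:labels}
Let two models have the same \(M\) and \(\gamma\). Suppose that
\[
(U_1F_0\cdots U_mF_0\,g)(0)=(U_1F_0'\cdots U_mF_0'\,g)(0)
\]
for all \(m\), all symmetric polynomials \(g\), and all operators \(U_i=S_{t_i}\tau_{s_i\one}\) with real \(s_i,t_i\). Then \(W'=\Pi W\Pi^T\) for a permutation matrix \(\Pi\).
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We first identify \(\alpha\). We then remove the layers one by one, and finally verify the hypothesis of Lemma~\ref{lem:labels}.

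\emph{The step size.} Use the input \(1,0,0,\dots\). As long as no follower has played \(1\), all other ordinary agents have opinion zero. Hence the conditional probability that \(N[n+1]\neq0\), given \(N[0]=\dots=N[n]=0\), is
\[
1-\prod_{k\in V_0}(1-\gamma^n\alpha r_k)\sim\gamma^n\alpha\sum_kr_k,\qquad n\to\infty.
\]
Its \(n\)th root tends to \(\gamma\), so \(\alpha=\alpha'\).

\emph{The induction hypothesis.} Call an operator \emph{accessible} if it forms a pair in \(\fA\) with the operator given by the same formula in the primed model. Put
\[
v^0=\alpha r,\qquad v^{d+1}=W\one_{V_d}.
\]
By the definition of the layers, \(v^d\) is positive on \(V_d\) and vanishes on \(H_{d+1}\). We prove the following statements for \(d=0,1,\dots\), until the layers are exhausted.
\begin{enumerate}
\item[(i)] The translation \(\tau_{v^d}\) is accessible.
\item[(ii)] Each model has weights \((c_k)_{k\in H_d}\), positive on \(V_d\) and zero on \(H_{d+1}\), with the following property. Writing \(c(b)=\sum_{k\in b}c_k\), the operator
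\[
(F_d^\varphi g)(x)=\sum_{b\subseteq H_d}\beta_b^{H_d}(x)\,\varphi(c(b))\,g(\gamma x+W\one_b)
\]
is accessible for every function \(\varphi:\mathbb{R}\to\mathbb{R}\).
\end{enumerate}
For \(d=0\), take \(c=\one_{V_0}\). Then \(F_0^\varphi=\sum_j\varphi(j)G_j\), which gives (ii). Both \(F_0\) and \(F_0\tau_{\alpha r}\) are accessible, so (i) follows from regularity and Lemma~\ref{lem:closure}(b).

\emph{Silencing a layer.} Assume (i) and (ii) for \(d\), and write \(v=v^d\). Since \(v\) vanishes on \(H_{d+1}\), it does not affect the coefficients \(\beta_b^{H_{d+1}}\). Consequently
\begin{equation}\label{eq:commute}
\tau_{sv}F_{d+1}=F_{d+1}\tau_{\gamma sv}.
\end{equation}
If \(\varphi\) is the indicator of \(\{0\}\), then
\[
F_d^\varphi=\prod_{k\in V_d}(1-x_k)\,F_{d+1}.
\]
Multiply this by \(\tau_{sv}\) on the left and by \(\tau_{-\gamma sv}\) on the right. By Lemma~\ref{lem:closure}(c) and \eqref{eq:commute}, the operator
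\begin{equation}\label{eq:silent}
\prod_{k\in V_d}(1-x_k-sv_k)\,F_{d+1}
\end{equation}
is accessible for every real \(s\). As \(F_{d+1}1=1\), Lemma~\ref{lem:closure}(a) yields
\begin{equation}\label{eq:sizes}
\prod_{k\in V_d}(1-sv_k)=\prod_{k\in V_d'}(1-sv_k').
\end{equation}
So \(V_d\) and \(V_d'\) have the same size \(m\), and the two models have the same values of \(\prod_{k\in V_d}v_k\) and \(\sum_{k\in V_d}1/v_k\). If \(m=0\), both models have run out of layers and the induction stops.

Suppose that \(m\geq1\). The coefficient of \(s^m\) in \eqref{eq:silent} is \(F_{d+1}\) times a nonzero constant, which is the same in both models. By Lemma~\ref{lem:closure}(d), \(F_{d+1}\) is accessible, and by regularity so is its inverse. Multiplying \eqref{eq:silent} by this inverse, we find that
\begin{equation}\label{eq:mult}
\prod_{k\in V_d}(1-x_k-sv_k)\quad\text{is accessible.}
\end{equation}
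The coefficient of \(s^{m-1}\) in \eqref{eq:mult} now shows that the linear form
\[
\ell(x)=\sum_{k\in V_d}\frac{x_k}{v_k}
\]
is accessible.

\emph{Reaching the next layer.} Let \(\varphi\) be the indicator of the value \(c(V_d)\). In the first model this selects the sets \(b\supseteq V_d\), so
\begin{equation}\label{eq:loud}
\tau_{sv}F_d^\varphi\tau_{-\gamma sv}=\prod_{k\in V_d}(x_k+sv_k)\,F_{d+1}\tau_{v^{d+1}}.
\end{equation}
If \(c(V_d)>c'(V_d')\), the primed counterpart of the left side is zero. Lemma~\ref{lem:closure}(a) would then give \(s^m\prod_{k\in V_d}v_k=0\) for all \(s\), which is false. By symmetry, \(c(V_d)=c'(V_d')\), and \eqref{eq:loud} holds in both models. Its coefficient of \(s^m\) shows that \(F_{d+1}\tau_{v^{d+1}}\) is accessible. Hence so is \(\tau_{v^{d+1}}\), which is (i) for \(d+1\).

For (ii), define new weights by \(c_j=\ell(We_j)\) for \(j\in H_{d+1}\). Such a weight is positive if some member of \(V_d\) trusts \(j\), and zero otherwise. By reciprocity, the new weights are positive on \(V_{d+1}\) and zero on \(H_{d+2}\). Since \(\ell(\gamma x+W\one_b)=\gamma\ell(x)+c(b)\), we have
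\[
F_{d+1}^\varphi\,\ell-\gamma\,\ell\,F_{d+1}^\varphi=F_{d+1}^{\psi},\qquad\text{where }\psi(z)=z\varphi(z).
\]
Starting from \(\varphi=1\), we conclude that \(F_{d+1}^\varphi\) is accessible for every polynomial \(\varphi\). Only finitely many values \(c(b)\) and \(c'(b)\) occur, so by interpolation the same holds for every function \(\varphi\). This completes the induction.

\emph{Conclusion.} By \eqref{eq:sizes}, \(D=D'\) and \(M=M'\). The operator \(F_{D+1}=S_\gamma\) is accessible, and by Lemma~\ref{lem:closure}(e) so is every \(S_t\). Because
\[
v^0+\dots+v^{D+1}=\alpha r+W\one=\alpha\one,
\]
every \(\tau_{s\one}\) is accessible. Taking the product of \eqref{eq:mult} over all layers at \(s=0\), we see that
\[
S_t\prod_{k\in\cO}(1-x_k)\,S_{1/t}=\prod_{k\in\cO}(1-tx_k)
\]
is accessible for \(t\neq0\), and trivially for \(t=0\). Its coefficients are, up to sign, the elementary symmetric polynomials. Hence every symmetric polynomial is accessible. The hypothesis of Lemma~\ref{lem:labels} now follows from Lemma~\ref{lem:closure}(a), and the models are isomorphic.
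\end{proof}

The numbers \(p(\nu\mid a)\) are polynomials in \(\alpha\) and the entries of \(Q\). This gives two further forms of the result.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] If two reciprocal trust matrices are not relabelings of each other, then their responses differ for all but finitely many common values of \(\alpha\).
\item[(b)] For every \(K_0\) there is an \(m_0\) with the following property. Two reciprocal, regular models with at most \(K_0\) agents are isomorphic if their responses agree on inputs of length at most \(m_0\).
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), Lemma~\ref{lem:regular} provides an \(\alpha\) for which both models are regular. By Proposition~\ref{prop:main}, some difference \(p(\nu\mid a)-p'(\nu\mid a)\) is then a nonzero polynomial in \(\alpha\).

For (b), there are finitely many choices of \(K,K',V_0,V_0'\). For each choice, the differences \(p(\nu\mid a)-p'(\nu\mid a)\) are polynomials in \(\alpha,Q,\alpha',Q'\). By Hilbert's basis theorem, finitely many of them generate the ideal of all of them.
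\end{proof}

Our second proposition asks whether the drifting agent can measure the response in a single run, while the network herds around it.

\begin{proposition}\label{prop:run}
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{eq:slow}
\sum_nf[n]f[n+1]\cdots f[n+m]=\infty\quad\text{for all }m\geq0.
\end{equation}
Then the response is almost surely recovered from the record \((A_1[n],N[n])_{n\geq0}\), by a rule that does not depend on the model, on \(f\) or on \(Y[0]\). In particular, the records of two non-isomorphic reciprocal, regular models have mutually singular laws.
\item[(b)] Suppose that \(\sum_nf[n]<\infty\). Let two models have the same \(K\) and the same positions of zeros in \(T\), and run them with this \(f\) from the same \(Y[0]\in[0,1)^M\). Then the laws of their complete action sequences are mutually absolutely continuous. No rule can therefore tell them apart with probability one.
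\end{enumerate}
\end{proposition}
\begin{proof}
(a) For large \(n\) we have \(f[n]\leq1/2\). A given binary word of length \(m+1\) then appears in the input at time \(n\) with probability at least \(f[n]\cdots f[n+m]\). The series \eqref{eq:slow} diverges along some residue class modulo \(m+1\), and along that class the windows are disjoint. By the second Borel--Cantelli lemma, almost surely every word appears infinitely often.

Fix \(a\) and \(\nu\), and condition on the input sequence. Let \(J_i\) be the first window after \(J_{i-1}\) in which the input consists of \(i\) zeros followed by \(a\). Let \(\xi_i\) be the indicator that \(N\) equals \(\nu\) while \(a\) is played in \(J_i\).

Given all actions before \(J_i\), the expected opinion vector after the \(i\) zeros is at most \((\gamma I+W)^i\one\). This tends to zero, since \(Q\) has spectral radius less than one. The probability of seeing \(\nu\) under the input \(a\), starting from the opinions \(y\), is a polynomial in \(y\) with value \(p(\nu\mid a)\) at \(y=0\). It follows that the conditional mean of \(\xi_i\), given the actions before \(J_i\), tends to \(p(\nu\mid a)\). By the strong law for bounded martingale differences,
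\[
\frac{\xi_1+\dots+\xi_n}{n}\xrightarrow{a.s.}p(\nu\mid a).
\]
There are countably many pairs \((a,\nu)\), so the whole response is recovered. The last claim follows from Proposition~\ref{prop:main}.

(b) Taking expectations in \eqref{eq:model} and summing gives
\[
\sum_n\E B[n]=\frac1\alpha(I-Q)^{-1}\Big(Y[0]+\alpha r\sum_nf[n]\Big)<\infty.
\]
Both laws are thus carried by the countable set of action sequences with finitely many ones. Along such a sequence the opinions are deterministic, stay below \(1\), and eventually decay geometrically. The sequence therefore has positive probability if and only if its input does, and each ordinary agent plays \(1\) only when its opinion is positive. This condition is the same in both models, so the two laws have the same atoms.
\end{proof}

Condition \eqref{eq:slow} holds for \(f[n]=1/\log(n+3)\). With this drift the network herds in probability \cite[Proposition 3]{adl}, and yet a reciprocal, regular model is revealed by one run. If a bound \(K_0\) on the number of agents is known, then \(f[n]=(n+1)^{-1/m_0}\) is also slow enough, with \(m_0\) from Corollary~\ref{cor}(b). Indeed, the windows that are then needed contain at most \(m_0\) ones, and they still appear infinitely often.

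\section{The roles of randomness and memory}
Proposition~\ref{prop:main} needs both the random actions and the memory term in \eqref{eq:RA}. Take \(K=4\), \(r=(\tfrac13,0,0)^T\), and
\[
Q=\begin{bmatrix}0&\frac13&\frac13\\[2pt] \frac12&\frac12&0\\[2pt] \frac12&0&\frac12\end{bmatrix},\qquad
Q'=\begin{bmatrix}0&\frac13&\frac13\\[2pt] \frac12&0&\frac12\\[2pt] \frac12&\frac12&0\end{bmatrix}.
\]
Agent \(2\) is the only follower, and trust is mutual. The matrices have different traces, so they are not relabelings of each other.

Suppose first that actions are replaced by opinions, as in the DeGroot model. Then \(Y_2\) and \(Y_3+Y_4\) obey the same closed recursion in both networks. The follower's opinions therefore agree for every input, every \(\alpha\) and every common initial condition.

Suppose next that the actions are random but \(\alpha=1\). In both networks the new opinions of agents \(3\) and \(4\) are \((B_2+B_3)/2\) and \((B_2+B_4)/2\), in some order. Hence \((A_1,B_2,B_3+B_4)\) has the same law in both, and the responses agree.

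Nevertheless, by Corollary~\ref{cor}(a) the responses differ for all but finitely many \(\alpha\in(0,1)\). The mechanism can be seen in \(\Delta=Y_3-Y_4\), which satisfies
\[
\Delta[n+1]=\gamma\Delta[n]\pm\tfrac{\alpha}{2}(B_3[n]-B_4[n]),
\]
with the plus sign for \(Q\). The recursion for \(\E\Delta^2\) contains the factor \((\gamma\pm\alpha/2)^2\), which depends on the sign only when \(\gamma>0\). In turn, \(\Delta^2\) enters the conditional variance of \(B_3+B_4\), and this variance reaches the follower.

\section{Possible extensions, open problems and conclusions}
A single follower is enough to make a network herd \cite{adl}. We have shown that, among reciprocal and regular models, a single follower is also enough to identify the network. The fluctuations of the actions carry information that averaged dynamics lose.

The result concerns identifiability only. The proof inverts operators and extrapolates far outside the range of true opinions, and we claim no bound on the number of observations needed for a given accuracy. Also, both of the models being compared must be reciprocal and regular. The following questions remain open:
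\begin{itemize}
\item Does Proposition~\ref{prop:main} hold for every \(\alpha\in(0,1)\)?
\item Can reciprocity be dropped, or can the observed agent be chosen outside \(V_0\)?
\item Can \eqref{eq:slow} be weakened to \(\sum_nf[n]=\infty\)?
\item How does the least \(m_0\) in Corollary~\ref{cor}(b) grow with \(K_0\)?
\end{itemize}

\appendix
\begin{proof}[Proof of Lemma \ref{lem:regular}]
Expanding the products in \eqref{eq:F} gives
\[
(F_dg)(x)=\sum_{b\subseteq H_d}\Big(\prod_{k\in b}x_k\Big)\Big(\prod_{k\in b}(\tau_{We_k}-I)\,g\Big)(\gamma x).
\]
Each difference \(\tau_{We_k}-I\) lowers the degree by at least one, so \(F_d\) maps \(\cP_n\) into itself. The determinant of \(F_d\) on \(\cP_n\) is a polynomial in \(\alpha\), with coefficients in the field generated by the entries of \(Q\). It equals \(1\) at \(\alpha=0\), where \(F_d=I\). Its roots are therefore algebraic over that field, and there are only countably many such numbers.
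\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:closure}]
Clearly \(\fA\) is a vector space. Any pair maps the finite-dimensional space \(\cP_n\times\cP_n'\) into some \(\cP_{n_1}\times\cP_{n_1}'\). To match a product of two elements of \(\fA\) in degree \(n\), it suffices to match the right factor in degree \(n\) and the left factor in degree \(n_1\). So \(\fA\) is an algebra. Moreover, a pair that coincides on each \(\cP_n\times\cP_n'\) with some element of \(\fA\) is itself in \(\fA\). We use this in (b), (c) and (e).

(a) For \(\fA_0\) this follows from \eqref{eq:response} and linearity. For \(\fA\), take \(n=0\) in the definition.

(b) The pair acts invertibly on the finite-dimensional space \(\cP_n\times\cP_n'\). By the Cayley--Hamilton theorem, its inverse there is a polynomial in the pair.

(c) On \(\cP_n\) we have \((\tau_v-I)^{n+1}=0\), so that
\[
\tau_{sv}=\sum_{i=0}^n\binom{s}{i}(\tau_v-I)^i
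\]
for all integers \(s\geq0\). Both sides are polynomial in \(s\), so this holds for all real \(s\). The same formula holds for \(v'\).

(d) Interpolate at \(m+1\) distinct values of \(s\).

(e) The operator \(S_t\) multiplies a homogeneous polynomial of degree \(i\) by \(t^i\). The numbers \(\gamma^i\) are distinct, so some polynomial \(h\) satisfies \(h(\gamma^i)=t^i\) for \(0\leq i\leq n\). Then \(S_t=h(S_\gamma)\) on \(\cP_n\) and on \(\cP_n'\).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:labels}]
Index the ordinary agents by \(1,\dots,M\). For an \(M\times M\) matrix \(Z\) and \(z,w\in\mathbb{R}^M\), put
\[
\pi_Z(z\mid w)=\sum_{b:\,Z\one_b=z}\beta_b^{\cO}(w).
\]
A \emph{word} \(u\) is a finite sequence of triples \((s_i,t_i,z^i)\), \(1\leq i\leq m\), with \(s_i,t_i\in\mathbb{R}\) and \(z^i\in\mathbb{R}^M\). It defines vectors \(y^0=0\) and
\[
w^i=s_i\one+t_iy^{i-1},\qquad y^i=\gamma w^i+z^i,
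\]
and a weight \(\chi_Z(u)=\prod_{i=1}^m\pi_Z(z^i\mid w^i)\). Note that
\begin{equation}\label{eq:final}
y^m=\sum_{i=1}^m\lambda_i(\gamma s_i\one+z^i),\qquad\lambda_i=\prod_{l=i+1}^m\gamma t_l,
\end{equation}
and that the \(\lambda_i\) are distinct monomials in the \(t_l\).

\emph{Averaging over labels.} We claim that, for every word \(u\),
\begin{equation}\label{eq:average}
\sum_\Pi\chi_{\Pi W\Pi^T}(u)=\sum_\Pi\chi_{\Pi W'\Pi^T}(u),
\end{equation}
where \(\Pi\) runs over the permutation matrices. Let \(\mathcal{Z}\) be the finite set of all vectors \(\Pi W\one_b\) and \(\Pi W'\one_b\). Both sides of \eqref{eq:average} vanish unless every \(z^i\) is in \(\mathcal{Z}\). For fixed \(s_i,t_i\),
\[
(U_1F_0\cdots U_mF_0\,g)(0)=\sum_{(z^1,\dots,z^m)\in\mathcal{Z}^m}\chi_W(u)\,g(y^m).
\]
Given any polynomial \(h\), apply the hypothesis to \(g(x)=\sum_\Pi h(\Pi x)\). Replacing each \(z^i\) by \(\Pi z^i\) replaces \(w^i,y^i\) by \(\Pi w^i,\Pi y^i\), and
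\[
\pi_{\Pi Z\Pi^T}(\Pi z\mid\Pi w)=\pi_Z(z\mid w).
\]
If \(\delta(u)\) denotes the difference of the two sides of \eqref{eq:average}, we therefore obtain
\[
\sum_{(z^1,\dots,z^m)\in\mathcal{Z}^m}\delta(u)\,h(y^m)=0.
\]
By \eqref{eq:final}, the map \((z^1,\dots,z^m)\mapsto y^m\) is injective on \(\mathcal{Z}^m\) when \((t_1,\dots,t_m)\) lies outside a proper algebraic set. For such \(t_i\), interpolation with \(h\) gives \(\delta(u)=0\). By continuity this extends to all \(t_i\), which proves \eqref{eq:average}.

\emph{Selecting one labeling.} The weight of a word does not depend on \(t_1\), so we may restrict attention to words with \(t_1=0\). Such a word resets the state, and hence \(\chi_Z(u\tilde u)=\chi_Z(u)\chi_Z(\tilde u)\) for concatenations. We now use Dedekind's argument for the independence of characters.

For each relabeling \(Z\) of \(W\) or \(W'\) with \(\chi_Z\neq\chi_W\), choose a word \(u_Z\) on which the two weights differ. Expand the formal product
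\[
\prod_Z\big(u_Z-\chi_Z(u_Z)\big)
\]
into a linear combination of words, with \(1\) standing for the empty word. Every such \(\chi_Z\) vanishes on this combination, while \(\chi_W\) does not. Evaluating \eqref{eq:average} on it shows that \(\chi_{\Pi W'\Pi^T}=\chi_W\) for some \(\Pi\). After relabeling the second model, we may assume that \(\chi_{W'}=\chi_W\).

\emph{Matching rows with columns.} Consider the word of length \(M\) with \(z^i=We_i\), \(s_i=1/2\) and \(t_1=0\). Choose \(t_2,\dots,t_M>0\) so small that all \(w^i\) lie in \((0,1)^M\). Then the word has positive weight, and \(y=y^M\) has positive entries. By \eqref{eq:final}, we can also choose the \(t_i\) so that
\begin{equation}\label{eq:twins}
y_j=y_k\ \text{ only if rows \(j\) and \(k\) of \(W\) are equal.}
\end{equation}
Append a triple \((0,t,z)\) and divide by the positive weight. This gives \(\pi_W(z\mid ty)=\pi_{W'}(z\mid ty)\) for all \(t\) and \(z\). Multiplying by \(\exp(\theta^Tz)\), where \(\theta\in\mathbb{R}^M\), and summing over \(z\), we get
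\[
\prod_k\big(1+t\,\eta_k(\theta)\big)=\prod_k\big(1+t\,\eta_k'(\theta)\big).
\]
Here \(\eta_k(\theta)=y_k\big(\exp(\theta^TWe_k)-1\big)\), and \(\eta_k'\) is defined in the same way with \(W'\) in place of \(W\).

For each \(\theta\), the numbers \(\eta_k'(\theta)\) are thus a permutation of the numbers \(\eta_k(\theta)\). One permutation \(\sigma\) works on a set of \(\theta\) of positive measure, and by analyticity \(\eta_{\sigma(k)}'=\eta_k\) everywhere. Distinct exponentials are linearly independent. Hence \(W'e_{\sigma(k)}=We_k\) for all \(k\), and \(y_{\sigma(k)}=y_k\) whenever this column is nonzero. For \(M\geq2\) no column is zero, by irreducibility, and for \(M=1\) the equality \(y_{\sigma(k)}=y_k\) is trivial. By \eqref{eq:twins}, rows \(\sigma(j)\) and \(j\) of \(W\) are equal for every \(j\). Therefore
\[
W'_{\sigma(j)\sigma(k)}=W_{\sigma(j)k}=W_{jk},
\]
so \(W'\) is a relabeling of \(W\).
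\end{proof}

\end{document}
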